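# How Much Can Untying Save? A Gradient-Step Lower Bound for Linear Models with Tied Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of gradient steps that weight tying can cost in a linear token-to-logit model with trainable embeddings and squared loss. We prove two results. First, for large width $D$ and vocabulary size $V\ge D^{12}$, both multiples of 8, we construct random targets on which an untied model reaches a prescribed loss in one large-batch step. A tied model of the same width can represent that loss, but every optimizer that sees the target only through batch gradients needs $\Omega(D^{1/7})$ steps to reach it. This bound uses no complexity assumption. Second, we show that the tail exponent of the target sets the worst-case cost. Suppose that its squared singular values beyond rank $D$ decay at least like $j^{-p}$, and allow unlimited computation between steps. For any fixed, sufficiently small $\epsilon$, obtaining a $1-\epsilon$ fraction of the best loss reduction takes $e^{\Theta(1/p)}$ steps with tied embeddings as $p\to0$, and $O(1/p)$ steps with untied ones. Both lower bounds come from hiding a small Gaussian block inside a large one with the same limiting spectrum.

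## 1 Introduction

Language models often use one matrix both to embed tokens and to read out logits (Press & Wolf, 2017; Inan et al., 2017). In their spectral study of modded-NanoGPT, Anonymous (2026) report that removing this constraint improves token efficiency by $2.09\times$. Their Theorem 28 and Corollary 29 offer a partial explanation: when the embedding is fixed, a tied linear readout is confined to a fixed output subspace. They note that this argument covers neither a trained embedding nor the speed of training. This leaves two questions. If the tied model can represent the target loss, can tying still delay it? And can a better optimizer remove the delay?

We show that, in the same linear model, the delay can grow polynomially with the width, whatever gradient-based optimizer is used. On our targets the untied model needs one large-batch step and the tied model needs $\Omega(D^{1/7})$. At such a batch size, the token gain from untying is therefore unbounded.

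We then ask which spectra permit this behavior. The worst-case cost of getting close to the best tied model is exponential in the reciprocal of the target's tail exponent, and we prove this from both sides. The corresponding untied cost is at most linear.

**Related work.** Bertolotti & Cazzola (2024) and Lopardo et al. (2026) study how tying shapes the learned embeddings. The tied linear problem is known in psychometrics as two-way DEDICOM (Harshman, 1978). It is a quadratic problem on a Grassmannian, a class that is NP-hard in general (Lai et al., 2024), but NP-hardness does not bound the number of gradient evaluations.

The closest results are the matrix–vector lower bounds for PCA of Simchowitz et al. (2017; 2018), who plant a spike in a Gaussian matrix. At constant accuracy, such bounds give a number of steps logarithmic in $V$. This is the limit for unconstrained low-rank approximation (Musco & Musco, 2015), where larger lower bounds require shrinking accuracy (Braverman et al., 2020; Bakshi & Narayanan, 2023). To our knowledge, ours is the first superlogarithmic step bound for the tied problem at constant accuracy.

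We borrow several tools. Conditioning a Gaussian matrix on earlier queries follows Simchowitz et al., and rotating queries into a fixed subspace is in the spirit of Chewi et al. (2023). The description of large Gaussian matrices by creation operators goes back to Voiculescu (1991); see also Gopakumar & Gross (1995). Our expansion property is a relative of quantum expansion (Hastings, 2007), and packing several matrices into one is a classical device (Pearcy, 1962). The upper bounds apply the randomized subspace iteration of Halko et al. (2011).

## 2 Framework

### 2.1 Tied and untied readouts

A model $F\in\mathbb R^{V\times V}$ assigns its $j$-th column as the logits of token $j$. The target $A$ has singular values $\sigma_1\ge\sigma_2\ge\cdots$. With uniformly distributed tokens, the squared loss is proportional to $\mathcal L(F)=\|F-A\|_F^2$. We measure progress by the *gain* $\mathcal L(0)-\mathcal L(F)$.

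At width $D$, a tied model is $F=E^\top ME$ and an untied model is $F=W^\top ME$. All of $E,W\in\mathbb R^{D\times V}$ and $M\in\mathbb R^{D\times D}$ are trainable. If $P$ is the orthogonal projection onto the row space of $E$, the best tied model with that embedding is $PAP$, with gain $\|PAP\|_F^2$. The optimal gains are therefore

$$
\mathcal G_{\rm tied}=\max_{\operatorname{rank}P\le D}\|PAP\|_F^2,\qquad \mathcal G_{\rm untied}=\sum_{j\le D}\sigma_j^2 .
$$

Every matrix of rank $r$ is a tied model of width $2r$: take $E$ to span its row and column spaces.

### 2.2 Optimizers and token cost

A batch of $B$ tokens has loss $\|(F-A)\Lambda^{1/2}\|_F^2$, where the diagonal matrix $\Lambda$ contains the token counts multiplied by $V/B$. Its gradient depends on $A$ only through $A\Lambda E^\top$ and $A^\top E^\top$ (or $A^\top W^\top$ when untied).

We therefore define an *optimizer* as any randomized algorithm that, in each *step*, chooses $D$ vectors to multiply by $A$ and $D$ vectors to multiply by $A^\top$. It has no other access to $A$, and its memory and computation are unlimited. This covers SGD, Adam, Muon and Shampoo at every batch size. It does not cover methods that read individual labels or per-sample gradients for free.

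Conversely, for $D\ge2$, three full-batch gradients simulate one step. The tied gradient in $E$ reveals $MEA^\top+M^\top EA$. Taking $M=\left(\begin{smallmatrix}0&I\\0&0\end{smallmatrix}\right)$, with an identity block of size $\lfloor D/2\rfloor$, yields that many products of each kind. For the untied model, take $M=I$.

Throughout, $\|\cdot\|$ is the operator or Euclidean norm, and $C,c$ denote positive absolute constants.

## 3 Tying Can Multiply Token Cost by a Power of the Width

**Theorem 1.** *There are absolute constants $\epsilon_0,c>0$ with the following property. Let $D$ and $V\ge D^{12}$ be multiples of 8. There is a random target $A$ for which each statement below holds with probability $1-o(1)$ as $D\to\infty$, uniformly in $V$ and in the optimizer.*

*(i) The tied model can represent gain $D/2$, that is, $\mathcal G_{\rm tied}\ge D/2$. Also $\sigma_1\le1$ and $\sigma_D^2\ge0.9$.*

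*(ii) Initialize the untied model at $W=0$, $M=I$ and a uniformly random $E$ with orthonormal rows. One SGD step of size $1/2$ on $B\ge V\log V$ tokens gives gain at least $(1-\epsilon_0)D/2$.*

*(iii) Any given optimizer that takes at most $cD^{1/7}$ steps, and outputs a tied model of width at most $(1+\epsilon_0)D$, has gain less than $(1-\epsilon_0)D/2$.*

**Token gain.** At a fixed batch size, tokens are proportional to steps. For $B\ge V\log V$ and the target loss $\mathcal L(0)-(1-\epsilon_0)D/2$, untying thus divides the token cost by $\Omega(D^{1/7})$, however the tied run is tuned. Part (i) shows that limited expressivity is not the cause.

## 4 The Target's Tail Exponent Sets the Worst-Case Cost

For $0<p\le1$, let $\mathcal C_p$ consist of all pairs $(A,D)$, of any size, with $D\ge2$, $\sigma_D>0$ and

$$
\sigma_j^2\le 2\,(D/j)^p\,\sigma_D^2\qquad\text{for all }j>D .
$$

Here $p$ plays the role of the data exponent of Anonymous (2026), which describes the score covariance after the target has been learned. It is not their early-training exponent $p+2q$.

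Let $T_{\rm tied}(p,\epsilon)$ be the least number of steps in which some optimizer finds a width-$D$ tied model with gain at least $(1-\epsilon)\mathcal G_{\rm tied}$, with probability at least $0.9$ on every pair in $\mathcal C_p$. Define $T_{\rm untied}$ in the same way, using untied models and $\mathcal G_{\rm untied}$.

**Theorem 2.** *For $0<\epsilon\le\epsilon_0$ and all $p$ below an absolute constant,*

$$
c\,e^{1/(140p)}\le T_{\rm tied}(p,\epsilon)\le (C/\epsilon)^{2/p},\qquad 
T_{\rm untied}(p,\epsilon)\le \frac C\epsilon\Big(\frac1p+\log\frac1\epsilon\Big).
$$

**How far the lower bound can go.** Within the untied step budget, one can also reach gain $(1-\epsilon)\mathcal G_{\rm untied}$ with a tied model of width $2D$. For even $D$, one can reach half of that gain with a tied model of width $D$ (Appendix C). Hence the exponential lower bound cannot be extended to doubled width, or to gains below half of the optimum.

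## 5 A Planted Model: Why Gradients Miss the Tied Solution

We now construct the target. Proofs are in Appendices A–C.

**Planted matrices.** Put $k=D/8$ and $n=V/8$, so that $n\ge k^{12}$. An $m\times m$ GOE matrix is symmetric, with independent centered Gaussian entries of variance $(1+\delta_{\alpha\beta})/m$ on and above the diagonal. Independently draw $k\times k$ GOE matrices $X_1,\dots,X_4$, $n\times n$ GOE matrices $G_1,\dots,G_4$, and a uniform $U\in\mathbb R^{n\times k}$ with orthonormal columns. Set

$$
S_i=UX_iU^\top+\Pi G_i\Pi,\qquad \Pi=I-UU^\top .
$$

The range of $U$ is invariant under all four matrices. Unlike a spike, it creates no outlier at constant distance from the spectrum, since both blocks follow the same semicircle law. In particular, all $X_i$ and $S_i$ have norm at most 3 with probability $1-o(1)$.

**The target.** Let $H=\operatorname{diag}(S_i+7iI)_{i=1}^4$. Let $N$ be the $4\times4$ block matrix with $I$ on the superdiagonal, $-I$ on the subdiagonal, and zeros elsewhere. For a small constant $\eta$, define

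$$
S=\frac{H+N}{33},\qquad \Sigma=\frac{S^\top S+SS^\top}{2},\qquad R=I-\frac{\eta^2}{2}\Sigma,\qquad 
A=\begin{pmatrix}0&R\\ \eta S&0\end{pmatrix}.
$$

Call a subspace $\mathcal D\subset\mathbb R^n$ *expanding* if every symmetric $Q$ with range in $\mathcal D$ satisfies

$$
\sum_{i=1}^4\|[Q,S_i]\|_F^2\ge\tfrac19\|Q\|_F^2 .
$$

**Proposition 3 (Tied gain requires near-invariance).** *There is an absolute $\eta\in(0,1/24]$ such that the following hold whenever all $\|S_i\|\le3$.*

*(i) We have $\|A\|\le1$, $\sigma_{4n}\ge1-\eta^2/2$ and $\|A\|_F^2\ge V/2$. The rank-$D$ projection $P_\star=I_8\otimes UU^\top$ satisfies $\|P_\star AP_\star\|_F^2\ge D/2$.*

*(ii) If $\mathcal D$ is expanding, every orthogonal projection $P$ with range in $\mathcal D^8$ satisfies $\|PAP\|_F^2\le(\frac12-2\eta^4)\operatorname{rank}P$.*

**Proposition 4 (Queries find only expanding subspaces).** *Suppose that an algorithm runs for $t\le ck^{1/7}$ rounds. In each round it applies all four $S_i$ to at most $w=128k$ adaptively chosen vectors. With probability $1-o(1)$, the span of these vectors is expanding.*

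**Mechanism.** The untied model gains about $1/2$ per dimension from a random embedding. The tied model matches this only on a nearly invariant subspace. To find the planted one, an optimizer must build a polynomial in the $S_i$ that is much larger on the small block than on the large one. There are exponentially many monomials of degree $t$, so comparing them one at a time would give only a logarithmic bound. We instead control all the optimizer's vectors together, and show that the accumulated error is of order $t^{7/2}k^{-1/2}$.

## 6 Conclusion

In a linear model, tying can create an optimization barrier even when the desired loss is representable. No gradient-based optimizer removes this barrier, and its worst-case size is exponential in the reciprocal of the target's tail exponent.

Several limitations remain. The targets are synthetic and the loss is quadratic, so we do not explain the measured factor of $2.09$ in transformers. The constant $\epsilon_0$ is very small, and it refers to the gain, which on our targets is an $O(D/V)$ fraction of the total loss. The tied upper bound counts steps, not arithmetic. We have not optimized the exponents $1/7$ and $12$. It remains open at which fraction of the optimal gain, between $1/2$ and $1-\epsilon_0$, the cost becomes exponential.

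## Appendix

Appendix A proves Proposition 3, Appendix B proves Proposition 4, and Appendix C derives the two theorems.

## A Tied Gain and Near-Invariance

*Proof of Proposition 3. Part (i).* We have $\|H\|\le31$ and $\|N\|\le2$. So $\|S\|\le1$ and $(1-\eta^2/2)I\preceq R\preceq I$. The singular values of $A$ are those of $R$ and $\eta S$, which gives the first two claims.

For any orthogonal projection $P$, expanding the commutator gives

$$
\|PAP\|_F^2=\operatorname{tr}(P\Gamma)-\tfrac12\|[P,A]\|_F^2,\qquad \Gamma=\tfrac12(A^\top A+AA^\top). \tag{1}
$$

With $K=S^\top S-SS^\top$, which has norm at most 1,

$$
\Gamma=\tfrac12I+\tfrac{\eta^2}4\operatorname{diag}(K,-K)+\tfrac{\eta^4}{8}\operatorname{diag}(\Sigma^2,\Sigma^2). \tag{2}
$$

Both $I$ and $P_\star$ commute with $A$ and have equal diagonal halves, so the $K$ terms cancel in the trace. This proves the remaining claims.

*Part (ii).* We first transfer expansion to the single matrix $S$. We claim that, for an absolute $\kappa\ge1$,

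$$
\|Q\|_F\le\kappa\|[Q,S]\|_F\quad\text{for all symmetric }Q\text{ with range in }\mathcal D^4. \tag{3}
$$

Put $\zeta=33\|[Q,S]\|_F$. The matrix $[Q,H]$ is antisymmetric and $[Q,N]$ is symmetric, so each has Frobenius norm at most $\zeta$. The diagonal blocks of $[Q,H]$ give $\|[Q_{ii},S_i]\|_F\le\zeta$. The spectra of distinct blocks of $H$ are at distance at least 1. Working in their eigenbases, we see that the off-diagonal block part of $Q$ has Frobenius norm at most $\zeta$.

The block-diagonal part of $Q$ therefore commutes with $N$ up to $5\zeta$. The $(i,i+1)$ block of this commutator is $Q_{ii}-Q_{i+1,i+1}$. Hence $\|Q_{ii}-Q_{11}\|_F$ and $\|[Q_{11},S_i]\|_F$ are $O(\zeta)$ for every $i$. Expansion gives $\|Q_{11}\|_F=O(\zeta)$, and (3) follows.

Now set $\eta=1/(24\kappa)$. Write $P=\left(\begin{smallmatrix}P_1&Z\\ Z^\top&P_2\end{smallmatrix}\right)$, $r=\operatorname{rank}P$ and $\xi=\|[P,A]\|_F$. Three blocks of $[P,A]$ are $\eta ZS-RZ^\top$, $P_1R-RP_2$ and $\eta(P_2S-SP_1)$. In that order they give

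$$
\|Z\|_F\le2\xi,\qquad \|P_1-P_2\|_F\le\xi+\eta^2\sqrt r,\qquad \|[P_1,S]\|_F\le\xi/\eta+\|P_1-P_2\|_F .
$$

Applying (3) to $P_1$,

$$
\sqrt r\le2\|P_1\|_F+\|P_1-P_2\|_F+2\|Z\|_F\le4\kappa\xi/\eta+3\kappa\eta^2\sqrt r .
$$

Thus $\xi\ge\eta\sqrt r/(8\kappa)=3\eta^2\sqrt r$. Since $P_1-P_2$ has rank at most $2r$, equations (1) and (2) yield

$$
\|PAP\|_F^2\le\frac r2+\frac{\eta^2}4\sqrt{2r}\,\big(\xi+\eta^2\sqrt r\big)+\frac{\eta^4r}8-\frac{\xi^2}2
\le\frac r2+\Big(\frac{\sqrt2}9+\frac1{72}-\frac12\Big)\xi^2 .
$$

The last expression is at most $r/2-\xi^2/4\le(\frac12-2\eta^4)r$. □

## B The Query Lower Bound

We compare the planted model with the *null model* $S_i=G_i$. We fix the algorithm's random seed and take $k$ large.

### B.1 A normal form for the queries

Let $\mathcal K_0$ be a fixed subspace of dimension $5wt$. Let $\mathcal K_s$ be the span of $\mathcal K_0$ and the answers of the first $s$ rounds. We may assume that the queries of round $s$ lie in $\mathcal K_{s-1}$.

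To see this, let $\mathcal V$ be the span of the earlier queries and answers. Since $\dim\mathcal K_0\ge\dim\mathcal V+w$, some orthogonal map fixes $\mathcal V$ pointwise and sends the new queries into $\mathcal V+\mathcal K_0$. Given the earlier answers, the law of $(S_i)$ is invariant under conjugation by this map. We can therefore rotate the algorithm's coordinates by it, without changing the joint law of what the algorithm sees and the matrices it is run on. The conclusion of Proposition 4 is invariant under rotations.

By Gram–Schmidt, we may also take the queries orthonormal. We process the products one at a time. Let $\mathcal K$ be the current span of $\mathcal K_0$ and the answers, and let $\mathcal D_i\subset\mathcal K$ span the vectors already multiplied by $S_i$. Both $\dim\mathcal K$ and the number of products are at most $q=9wt\le Ck^{8/7}$.

Decompose the next answer as

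$$
S_iv=h+a+be,\qquad h\in\mathcal D_i,\quad a\in\mathcal K\ominus\mathcal D_i,\quad e\perp\mathcal K,\quad\|e\|=1,\quad b\ge0 .
$$

By symmetry of $S_i$, earlier answers determine $h$. In the null model, the compression of $S_i$ to $\mathcal D_i^\perp$ is conditionally a GOE matrix with variance parameter $1/n$, because it is independent of the revealed rows and columns. Hence, independently,

$$
a\sim\mathcal N\big(0,(I+vv^\top)/n\big)\ \text{ on }\mathcal K\ominus\mathcal D_i,\qquad nb^2\sim\chi^2_{n-\dim\mathcal K}. \tag{4}
$$

Define $L_iv=e$ for each product, and let $L_i$ vanish on $\mathcal D_i^\perp$. At the end of the run, all $\mathcal D_i$ equal the span $\mathcal D$ of the queries. As operators on the final space $\mathcal K$,

$$
L_j^\top L_i=\delta_{ij}P_{\mathcal D},\qquad\sum_iL_iL_i^\top=I-P_0, \tag{5}
$$

where $P_{\mathcal D}$ and $P_0$ project onto $\mathcal D$ and $\mathcal K_0$. Moreover, $L_i^\top$ maps $\mathcal K_s$ into $\mathcal K_{s-1}$ and annihilates $\mathcal K_0$. So any product of $t+1$ of the $L_i^\top$ vanishes.

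### B.2 Regular runs are expanding

Call a run *regular* if $\|a\|+|b-1|\le k^{-4}$ for every product so far.

**Lemma 5.** *A null run is regular with probability $1-o(1)$. At every stage of a regular run, $\Delta_i=(S_i-L_i-L_i^\top)P_{\mathcal D_i}$ has norm at most $1/k$. At its end, $\mathcal D$ is expanding.*

*Proof.* By (4), $\mathbb E(\|a\|+|b-1|)^2\le Cq/n$. Markov's inequality and a union bound give failure probability at most $Cq^2k^8/n=o(1)$.

For a query $v$ we have $\Delta_iv=a+(b-1)e+h-L_i^\top v$. Both $h$ and $L_i^\top v$ are combinations of earlier queries $u$. The coefficient of $u$ in $h$ is $\langle S_iu,v\rangle=\langle a_u,v\rangle+b_u\langle e_u,v\rangle$, and in $L_i^\top v$ it is $\langle e_u,v\rangle$. So $\|\Delta_iv\|\le(1+\sqrt q)k^{-4}$, and $\|\Delta_i\|\le2qk^{-4}\le1/k$.

For symmetric $Q$ with range in $\mathcal D$, split

$$
[S_i,Q]=(L_iQ-QL_i^\top)+(L_i^\top Q-QL_i)+(\Delta_iQ-Q\Delta_i^\top).
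$$

We measure each family in the norm $(\sum_i\|\cdot\|_F^2)^{1/2}$. By (5), $\sum_i\|L_i^\top Q\|_F^2\le\|Q\|_F^2$. The first family therefore has squared norm

$$
8\|Q\|_F^2-2\sum_i\operatorname{tr}\big((L_i^\top Q)^2\big)\ge6\|Q\|_F^2 .
$$

The second has norm at most $2\|Q\|_F$, and the third at most $4\|Q\|_F/k$. Finally, $\sqrt6-2-4/k\ge1/3$. □

### B.3 The overlap with the planted block stays small

Define a linear map $Y:\mathcal K\to\mathbb R^k$ by $Y|_{\mathcal K_0}=Y_0:=U^\top|_{\mathcal K_0}$ and the recursion

$$
Ye=b^{-1}\big(X_iYv-Y(h+a)\big).
$$

Equivalently, $YS_i=X_iY$ on $\mathcal D_i$. In the planted model, $Y=U^\top|_{\mathcal K}$. We use the same recursion in the null model, where $(X,Y_0)$ is independent of the answers.

Let $\mathcal P_m$ be the space of $\mathbb R^k$-valued polynomials of degree at most $m$ in the entries of $X_1,\dots,X_4$, with the Gaussian $L^2$ norm. Multiplication by $X_i$ acts on these polynomials. The next lemma shows that it approximately has the structure (5).

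**Lemma 6.** *We can write $X_i=\ell_i+\ell_i^*$, where $\ell_i$ maps $\mathcal P_m$ into $\mathcal P_{m+1}$ and its adjoint $\ell_i^*$ lowers degrees and annihilates constants. The block operator $J=(J_{ji})$, with $J_{ji}=\ell_j^*\ell_i-\delta_{ij}I$, has norm at most $(2m+1)/k$ on $\mathcal P_m^4$.*

*Proof.* Write $(X_i)_{\alpha\beta}=g_{i\alpha\beta}/\sqrt k$ and $\partial_{i\alpha\beta}=\partial_{i\beta\alpha}=(1+\delta_{\alpha\beta})\,\partial/\partial g_{i\alpha\beta}$. Gaussian integration by parts gives $\partial^*_{i\alpha\beta}=g_{i\alpha\beta}-\partial_{i\alpha\beta}$. Define

$$
(\ell_if)_\alpha=k^{-1/2}\sum_\beta\partial^*_{i\alpha\beta}f_\beta,\qquad(\ell_i^*f)_\alpha=k^{-1/2}\sum_\beta\partial_{i\alpha\beta}f_\beta .
$$

Since $[\partial_{j\alpha\beta},\partial^*_{i\beta\gamma}]=\delta_{ij}(\delta_{\alpha\beta}\delta_{\beta\gamma}+\delta_{\alpha\gamma})$, the operator $J$ preserves $\mathcal P_m^4$. For $f,f'\in\mathcal P_m^4$,

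$$
\langle f',Jf\rangle=\frac1k\langle f',f\rangle+\frac1k\sum_{i,j,\alpha,\beta,\gamma}\big\langle\partial_{i\beta\gamma}f'_{j\alpha},\,\partial_{j\alpha\beta}f_{i\gamma}\big\rangle .
$$

The Hermite expansion gives $\sum_{i,\beta,\gamma}\|\partial_{i\beta\gamma}\varphi\|^2\le2m\|\varphi\|^2$ for every scalar polynomial $\varphi$ of degree at most $m$. Cauchy–Schwarz completes the proof. □

**Lemma 7.** *In the null model, $\|Y\|_F^2\le\rho:=k^4/n$ with probability $1-o(1)$.*

*Proof.* The idea is to show that $Y$ nearly intertwines $L_i$ with $\ell_i$, and that the error in this relation does not grow exponentially.

Fix $Y_0$ and a regular run, leaving only $X$ random. By the recursion, $Y$ maps $\mathcal K_s$ into $\mathcal P_s$. We view $Y$ as an operator $\mathcal K\to\mathcal P_t$, with operator norm $\|Y\|_{\rm op}$ and Hilbert–Schmidt norm $\|Y\|_{\rm HS}=(\mathbb E_X\|Y\|_F^2)^{1/2}\le\sqrt q\,\|Y\|_{\rm op}$.

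Put $\theta=(4t+1)/k$, and note that $(1+\theta)^{t/2}\le2$. By Lemma 6, for $f,f_1,\dots,f_4\in\mathcal P_{2t}$,

$$
\Big\|\sum_i\ell_if_i\Big\|^2\le(1+\theta)\sum_i\|f_i\|^2,\qquad\sum_i\|\ell_i^*f\|^2\le(1+\theta)\|f\|^2. \tag{6}
$$

On $\mathcal D$ we have $Y(L_i+L_i^\top+\Delta_i)=(\ell_i+\ell_i^*)Y$. Multiply on the right by $L_i^\top$, sum over $i$, and use (5). This gives

$$
Y=Y_0P_0+\sum_i\ell_iYL_i^\top+\Xi,\qquad\Xi:=\sum_j\big(\ell_j^*Y-YL_j^\top-Y\Delta_j\big)L_j^\top. \tag{7}
$$

Apply $\ell_j^*$ to the first identity. It annihilates $Y_0P_0$, so

$$
\ell_j^*Y-YL_j^\top=\sum_iJ_{ji}YL_i^\top+\ell_j^*\Xi .
$$

Substituting this into the definition of $\Xi$ yields

$$
\Xi=\sum_j\ell_j^*\Xi L_j^\top+\sum_j\Big(\sum_iJ_{ji}YL_i^\top-Y\Delta_j\Big)L_j^\top. \tag{8}
$$

We solve (8) in Hilbert–Schmidt norm. By (5), $\|\sum_jB_jL_j^\top\|_{\rm HS}^2\le\sum_j\|B_j\|_{\rm HS}^2$ for any operators $B_j$. The last sum in (8) therefore has norm at most $(2\theta+2/k)\|Y\|_{\rm HS}\le4\theta\|Y\|_{\rm HS}$. By (6), the map $B\mapsto\sum_j\ell_j^*BL_j^\top$ has norm at most $\sqrt{1+\theta}$, and its $(t+1)$-st power is zero. Iterating (8),

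$$
\|\Xi\|_{\rm HS}\le8(t+1)\,\theta\,\|Y\|_{\rm HS}.
$$

We solve (7) in operator norm. By (5) and (6), the map $B\mapsto\sum_i\ell_iBL_i^\top$ increases this norm by a factor at most $\sqrt{1+\theta}$. Its $(t+1)$-st power is also zero, and its iterates on $Y_0P_0+\Xi$ take values in $\mathcal P_{2t}$. Hence

$$
\|Y\|_{\rm op}\le2(t+1)\big(\|Y_0\|+\|\Xi\|_{\rm HS}\big)\le2(t+1)\|Y_0\|+16(t+1)^2\theta\sqrt q\,\|Y\|_{\rm op}.
$$

The last coefficient is at most $Ct^{7/2}k^{-1/2}$. This is at most $1/2$ when the constant $c$ in Proposition 4 is small enough. So $\|Y\|_{\rm op}\le4(t+1)\|Y_0\|$.

Finally, $\mathbb E\|Y_0\|_F^2\le kq/n$. Averaging over $Y_0$ gives $\mathbb E\|Y\|_F^2\le Ct^2q^2k/n\le Ck^{25/7}/n=o(\rho)$ for every regular run. Markov's inequality and Lemma 5 finish the proof. □

### B.4 Coupling the two models

A *history* consists of $X$, $Y_0$ and the answers so far, and it determines $Y$. Call it *good* if the run is regular, all $\|X_i\|\le3$, and $\|Y\|_F^2\le\rho$.

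**Lemma 8.** *Given a good history, the laws of the next answer in the two models differ by at most $Ck^4/\sqrt n$ in total variation.*

*Proof.* In both models, the conditional law is invariant under orthogonal maps that fix $\mathcal K$ pointwise. So, given $(a,b)$, the vector $e$ is uniform on the unit sphere of $\mathcal K^\perp$. It suffices to compare the laws of $(a,b)$.

In the planted model we also condition on $U$, which can only increase the average distance. Let $\mathcal U$ be its range. Then $S_i$ is known on $\mathcal D_i+\mathcal U$, and its compression to $\mathcal W=(\mathcal D_i+\mathcal U)^\perp$ is a GOE matrix with variance parameter $1/n$. Lemma 5 gives $\|S_iP_{\mathcal D_i}\|\le3$, and hence $\|h\|\le3$.

*The law of $a$.* Decompose a unit vector $u\in\mathcal K\ominus\mathcal D_i$ orthogonally as

$$
u=UYu+d_u+u',\qquad d_u\in\Pi\mathcal D_i,\quad u'\in\mathcal W .
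$$

For $d\in\mathcal D_i$ we have $|\langle u,\Pi d\rangle|=|\langle Yu,Yd\rangle|\le\rho\|d\|$ and $\|\Pi d\|\ge\|d\|/2$. Thus $\|d_u\|\le2\rho$. Since $S_i$ commutes with $\Pi$, also $\|S_id_u\|\le12\rho$. Now

$$
\langle u,S_iv\rangle=\langle u',S_iv'\rangle+\langle Yu,X_iYv\rangle+\langle S_id_u,d_v+v'\rangle+\langle u',S_id_v\rangle .
$$

The last three terms are known and are $O(\rho)$. The first is a centered Gaussian. For two unit vectors $u_1,u_2$, its covariance is

$$
\big(\langle u_1',u_2'\rangle\|v'\|^2+\langle u_1',v'\rangle\langle u_2',v'\rangle\big)/n ,
$$

and removing the primes changes each inner product by $O(\rho)$. So $a$ is Gaussian, with mean of norm $O(\rho)$ and covariance within $O(\rho/n)$ of that in (4) in operator norm. The Kullback–Leibler divergence from (4) is $O(n\rho^2+q\rho^2)$. By Pinsker's inequality, the total variation distance is $O(\rho\sqrt n)$.

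*The law of $b$ given $a$.* Split $\mathcal K^\perp$ into $P_{\mathcal K^\perp}\mathcal U$, of dimension $k$, and $(\mathcal K+\mathcal U)^\perp$, of dimension $\nu=n-\dim\mathcal K-k$. For $z\in\mathbb R^k$,

$$
\langle P_{\mathcal K^\perp}Uz,S_iv\rangle=\langle z,X_iYv-Y(h+a)\rangle,\qquad\|P_{\mathcal K^\perp}Uz\|^2\ge(1-\rho)\|z\|^2 .
$$

The component of $S_iv$ in the first subspace is therefore determined by $a$. Its squared norm $b_0^2$ is at most $C\rho(1+\|a\|^2)$.

The second subspace lies in $\mathcal W$ and is orthogonal to $v'$, to every $u'$, and to $S_i(v-v')$. The component of $S_iv$ in it is thus $\mathcal N(0,\|v'\|^2I/n)$, independently of $a$. Given $a$, we must compare

$$
nb^2=nb_0^2+\|v'\|^2\chi^2_\nu\quad\text{(planted)}\qquad\text{with}\qquad nb^2=\chi^2_k+\chi^2_\nu\quad\text{(null)}.
$$

The $\chi^2_\nu$ density is unimodal and bounded by $C/\sqrt\nu$, so shifting it by $x$ costs at most $Cx/\sqrt\nu$ in total variation. Scaling it by $\|v'\|^2=1-O(\rho)$ costs $O(\rho\sqrt\nu)$, by Pinsker's inequality. After averaging over $a$ and $\chi^2_k$, the distance is $O(\rho\sqrt n+k/\sqrt n)=O(k^4/\sqrt n)$. □

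*Proof of Proposition 4.* The initial history has the same law in both models. By Lemmas 5 and 7, the final null history is good with probability $1-o(1)$, and then so is every earlier one. Couple the answers one at a time using Lemma 8. The probability that the runs first differ after a good history is at most $Cqk^4/\sqrt n\le Ck^{36/7-6}=o(1)$. So the planted run is regular with probability $1-o(1)$, and Lemma 5 shows that $\mathcal D$ is expanding. □

## C Proofs of the Theorems

*Proof of Theorem 1.* Set $\epsilon_0=\eta^4$ and work on the event that all $\|S_i\|\le3$. Part (i) follows from Proposition 3(i).

*Part (ii).* At $W=0$, only the gradient in $W$ is nonzero. The step gives $W^\top=A\Lambda E^\top$, with gain

$$
\|AE^\top\|_F^2-\|A(\Lambda-I)E^\top\|_F^2 .
$$

Each row of $E$ is uniform on the sphere. The first term therefore has mean $D\|A\|_F^2/V\ge D/2$ and standard deviation at most $CD/\sqrt V$. Since $\mathbb E(\Lambda_{jj}-1)^2\le V/B$, the second has mean at most $DV/B=o(D)$. Chebyshev's and Markov's inequalities give the claim.

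*Part (iii).* The blocks of $A$ are polynomials of degree at most two in the $S_i$. One step is therefore simulated by two rounds of at most $16D=128k$ vectors. In one further round, query the eight blocks of every row of the output embedding $E$. By Proposition 4, the span $\mathcal D$ of all queries is expanding with probability $1-o(1)$. The row space of $E$ lies in $\mathcal D^8$, so Proposition 3(ii) bounds the gain by $(1-4\epsilon_0)(1+\epsilon_0)D/2<(1-\epsilon_0)D/2$. □

*Proof of Theorem 2. The lower bound.* Take $k=\lfloor e^{1/(20p)}\rfloor$, $D=8k$ and $V=8k^{12}$. The proof of Theorem 1 uses only $n\ge k^{12}$, so it applies. With probability $1-o(1)$, for all $j\le V$,

$$
2(D/j)^p\sigma_D^2\ge1.8\,k^{-11p}\ge1.8\,e^{-0.55}>1\ge\sigma_j^2 .
$$

Thus $(A,D)\in\mathcal C_p$. Parts (i) and (iii) then force $\Omega(k^{1/7})$ steps.

For the upper bounds we use three results of Halko et al. (2011, Propositions 10.1 and 10.2, Corollary 10.10), in which $\Omega$ is a standard Gaussian matrix.

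- (H1) For fixed $B_1,B_2$, we have $\mathbb E\|B_1\Omega B_2\|\le\|B_1\|\|B_2\|_F+\|B_1\|_F\|B_2\|$.
- (H2) If $\Omega$ is $D\times2D$ with $D\ge2$, then $\mathbb E\|\Omega^\dagger\|_F^2\le2$ and $\mathbb E\|\Omega^\dagger\|\le e\sqrt{2/D}$.
- (H3) Let $\Omega$ be $V\times2s$ with $4\le2s\le V$, and let $r=2m+1$. If $P'$ projects onto the range of $(AA^\top)^mA\Omega$, then
$$
\mathbb E\|A-P'A\|\le\Big[(1+\sqrt2)\,\sigma_{s+1}^r+e\sqrt{2/s}\,\Big(\sum_{j>s}\sigma_j^{2r}\Big)^{1/2}\Big]^{1/r}.
$$

*The tied upper bound.* Put $\delta=\epsilon/500$ and $s=\lceil(2/\delta^2)^{1/p}D\rceil$. Then $\sigma_j^2\le\delta^2\sigma_D^2(s/j)^p$ for $j>s$. If $2s>V$, read all of $A$ and set $\tilde A=A$.

Otherwise, let $r$ be the least odd integer with $rp\ge2$, so that $\sum_{j>s}\sigma_j^{2r}\le s(\delta\sigma_D)^{2r}$. Set $\tilde A=P'A$. By (H3) and Markov's inequality, $\|A-\tilde A\|\le70\delta\sigma_D$ with probability at least $0.9$. Either case takes $O(rs/D)\le(C/\epsilon)^{2/p}$ steps.

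Choose a rank-$D$ projection $P$ that maximizes $\|P\tilde AP\|_F$, and compute $PAP$ in one more step. Then

$$
\|PAP\|_F\ge\sqrt{\mathcal G_{\rm tied}}-140\,\delta\sigma_D\sqrt D .
$$

The best approximation of rank $\lfloor D/2\rfloor$ is a tied model, so $\mathcal G_{\rm tied}\ge D\sigma_D^2/3$. The gain is therefore at least $(1-\epsilon)\mathcal G_{\rm tied}$.

*The untied upper bound.* Let $\Phi=AA^\top/\sigma_D^2$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and $\lambda_D=1$. Draw $\Omega$ of size $V\times2D$, and let $P'$ project onto the range of $\Phi^m\Omega$. Computing $P'A$ takes $O(m)$ steps.

Work in the eigenbasis of $\Phi$. Let $\Omega_1$ be the first $D$ rows of $\Omega$, and let $\Omega_2$ and $\Phi_2$ be the remaining parts of $\Omega$ and $\Phi$. For $mp\ge2$,

$$
\operatorname{tr}\Phi_2^m\le\sum_{j\ge1}\min\{1,(2^{1/p}D/j)^2\}\le2^{1+1/p}D .
$$

By (H1), (H2) and Markov's inequality, $\tau=\|\Phi_2^{m/2}\Omega_2\Omega_1^\dagger\|$ satisfies $\tau^2\le C2^{1/p}$ with probability at least $0.9$.

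Fix $j\le D$. For $z\in\mathbb R^D$ supported on the first $j$ coordinates, put $y=\Phi^m\Omega\Omega_1^\dagger z$. These vectors form a $j$-dimensional subspace of the range of $P'$, and $\|y\|^2\ge\lambda_j^m\|z\|^2$ because $\lambda_j\ge1$. Any component of $y$ at an eigenvalue below $(1-\epsilon/2)\lambda_j$ has index larger than $D$. The total squared mass of these components is thus at most

$$
(1-\epsilon/2)^m\lambda_j^m\tau^2\|z\|^2\le(\epsilon/2)\|y\|^2
$$

for $m=\lceil C\epsilon^{-1}(p^{-1}+\log\epsilon^{-1})\rceil$. Hence $y^\top\Phi y\ge(1-\epsilon)\lambda_j\|y\|^2$. The Courant–Fischer theorem gives $\sigma_j(P'A)^2\ge(1-\epsilon)\sigma_j^2$ for every $j\le D$.

The best rank-$D$ approximation of $P'A$ has gain $\sum_{j\le D}\sigma_j(P'A)^2\ge(1-\epsilon)\mathcal G_{\rm untied}$, which proves the bound. It is also a tied model of width $2D$. For even $D$, its best rank-$D/2$ part is a tied model of width $D$ with at least half the gain, as stated in Section 4. □
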